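# Local and global optima in high-dimensional VARMA estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based fits of vector autoregressive moving-average (VARMA) models are computed by local optimization, but their guarantees usually concern the global optimum in fixed dimension. We give a finite-sample theory for local optima of the truncated least-squares and covariance-marginalized losses of Paulin and Elvira (2026). The process is Gaussian, and the fitted orders are fixed and at least the true ones. The model is well conditioned: its lag polynomials, its innovation covariance and their inverses are bounded in operator norm. Suppose there are $d$ series and $T\gtrsim d$ observations, and the truncation lag satisfies $\log(T/d)\lesssim m\le T/2$. With high probability, every well-conditioned fit that no rank-one step within a fixed radius can improve forecasts every unit-norm combination of the series with excess mean squared error $O(d/T)$. This rate is minimax, its constant does not depend on $d$, and no identifiability is assumed. The same holds for every well-conditioned stationary point whose identification margin is bounded below. The global optimum behaves differently. If both orders are positive, $T-m$ is proportional to $d$ and at least $d$, and $d,m\to\infty$, then the innovation covariance at the global minimizer of the marginalized loss collapses: the geometric mean of its eigenvalues tends to zero.

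**Keywords:** VARMA, high-dimensional time series, nonconvex optimization, identifiability, minimax rate, forecasting

## 1 Introduction

A well-conditioned vector autoregression of fixed order in $d$ series can be fitted from $T\gtrsim d$ observations, and each series is then forecast with excess error of order $d/T$. A VARMA model of fixed orders has a comparable number of coefficients. It is much less clear that fitting its likelihood gives the same accuracy, because the loss is not convex and the coefficients need not be identified.

Paulin and Elvira (2026) made such fits practical with two losses that use the data only through a fixed number of lagged second moments. Their simulations take $T$ proportional to $d$, and the locally optimized likelihood fits come close to the oracle. Their theorem does not cover this setting, for two reasons that they point out. Its constants depend on $d$. It also involves the gap $\eta$ between the attained loss and the global minimum, which no local optimizer certifies.

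In this paper we replace $\eta$ by a local quantity, the largest decrease of the loss available from a small rank-one change of the coefficients. For well-conditioned Gaussian models and well-conditioned fits, this decrease divided by $T$ equals the worst-direction excess forecast error, up to constant factors and an additive term of order $d/T$. We also show that making $\eta$ small can be the wrong goal. In the proportional regime, the global optimum of the marginalized loss is degenerate despite its priors. Table 1 compares the guarantees.

**Table 1.** Guarantees for the same two losses, at fixed orders and confidence level, with negligible truncation error.

| | Paulin and Elvira (2026) | This paper |
|---|---|---|
| Fits covered | near-global minimizers over a compact set | well-conditioned fits, nearly optimal against small rank-one steps |
| Constants | depend on $d$ | independent of $d$ |
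| Sample size | $T\gtrsim d^2\log T$ | $T\gtrsim d$ |
| Total excess error | $d^2\log T/T$ | $d^2/T$ |
| Worst-direction excess error | bounded by the total | $d/T$ (minimax) |

**Contributions.** For well-conditioned Gaussian models of fixed orders, we prove:

(i) A two-sided, dimension-free relation between local optimization error and forecast error at all well-conditioned fits, without identifiability. At fits with an identification margin, a small gradient suffices (Theorem 1).

(ii) The minimax rate $d/T$ for the worst-direction excess error. If conditioning is replaced by bounds on the roots, the coefficients and the spectral density, every estimator needs $T\gtrsim d^2$ (Corollary 2 and Proposition 5).

(iii) Collapse of the global minimizer of the marginalized loss, for positive orders, proportional sample size and growing truncation lag (Theorem 4).

Section 2 introduces the model and the losses, and reviews earlier work. Section 3 gives the guarantees for local optima, Section 4 treats the global optimum, and Section 5 gives lower bounds. The proofs are in the appendices.

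## 2 Background

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a random vector $Y$, put $\|Y\|_2=\|\mathbb EYY^\top\|^{1/2}$. This is a norm, and $\|\mathbb EXY^\top\|\le\|X\|_2\|Y\|_2$.

### 2.1 VARMA models

Let $\Phi(z)=I-\sum_{j=1}^p\Phi_jz^j$ and $\Theta(z)=I-\sum_{j=1}^q\Theta_jz^j$. We collect the coefficients in
$$\vartheta=[\Phi_1,\dots,\Phi_p,-\Theta_1,\dots,-\Theta_q]\in\mathbb R^{d\times(p+q)d}.$$
A *fit* is any $\vartheta$ for which both polynomials are invertible on $|z|\le1$. The observations $Z_1,\dots,Z_T$ come from the stationary solution of $\Phi^0(B)Z_t=\Theta^0(B)a_t$, $t\in\mathbb Z$. Here $B$ is the backshift operator and the $a_t$ are independent $N(0,\Sigma)$. A superscript $0$ always refers to the true coefficients $\vartheta^0$.

A fit defines the filter $A(z)=\Theta(z)^{-1}\Phi(z)=I-\sum_{j\ge1}\Pi_jz^j$ and the residuals $\varepsilon_t=A(B)Z_t$. These satisfy
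$$\varepsilon_t=Z_t-\vartheta x_t,\qquad x_t=(Z_{t-1};\dots;Z_{t-p};\varepsilon_{t-1};\dots;\varepsilon_{t-q}).\tag{1}$$
The error $e_t=\varepsilon_t-a_t$ is a function of the strict past. We measure a fit by
$$\mathcal E(\vartheta)=\|\operatorname{Cov}(\varepsilon_t)-\Sigma\|=\|e_t\|_2^2 .$$
This is the largest excess one-step mean squared error over unit-norm linear combinations of the series. For a data-dependent fit, the function $\mathcal E$ is evaluated at the fitted value.

### 2.2 The two losses

Fix a truncation lag $m<T$ and let $N=T-m$. The residual scatter matrix is
$$R(\vartheta)=\sum_{t=m+1}^T\hat\varepsilon_t\hat\varepsilon_t^\top,\qquad \hat\varepsilon_t=Z_t-\sum_{j=1}^m\Pi_jZ_{t-j}.$$
The regularized least-squares (RLS) and marginalized maximum-a-posteriori (JMAP) losses of Paulin and Elvira (2026) are
$$\mathcal L^{\rm RLS}=\tfrac12\operatorname{tr}R+\operatorname{pen},\qquad \mathcal L^{\rm JMAP}=\tfrac{\nu_0+N}{2}\log\det(\Psi_0+R)+\operatorname{pen}.$$
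Here $(\Psi_0,\nu_0)$ are the parameters of an inverse-Wishart prior on $\Sigma$. The covariance estimate is $\hat\Sigma(\vartheta)=(\Psi_0+R)/(\nu_0+N+d+1)$.

The penalty is a ridge $\sum(M_s)_{ab}^2/(2\sigma_{s,ab}^2)$ on the $p+q$ unconstrained partial-autocorrelation (PAR) matrices $M_s$ of the two polynomials (Ansley and Kohn, 1986; Heaps, 2023). We treat the losses as functions of $\vartheta$. The PAR map is a diffeomorphism, so stationary points and local minimizers are the same in both coordinate systems.

### 2.3 Conditioning and identification

Let $\mathcal R(K)$ be the set of fits with
$$\max\{\|\Phi(z)\|,\ \|\Phi(z)^{-1}\|,\ \|\Theta(z)\|,\ \|\Theta(z)^{-1}\|\}\le K\qquad\text{for all }|z|\le1 .$$
We call these fits *well conditioned*. The set allows dense coefficients, common factors and overstated orders.

Write $x_t=G(B)Z_t$, where $G(z)=(zI;\dots;z^pI;zA(z);\dots;z^qA(z))=\sum_jG_jz^j$. The *identification margin* of a fit is
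$$\iota(\vartheta)=\lambda_{\min}\Big(\sum_jG_jG_j^\top\Big)^{1/2}.$$
It is positive exactly when no other fit has the same filter $A$; see (3) below. Both $\iota(\vartheta)$ and membership of $\mathcal R(K)$ depend on the fit alone.

### 2.4 Existing guarantees

Åström and Söderström (1974) showed that the limiting likelihood of a scalar ARMA model of sufficient order has no false local optimum. Stoica and Söderström (1982) treated vector moving averages. Simpson and Diehl (2026) proved consistency of local solutions for multi-output systems in which only the Kalman gain is unknown. These are limit statements in fixed dimension.

For population costs in control and filtering, stationary points are globally optimal under a minimality condition (Tang et al., 2021) or an informativity condition (Umenberger et al., 2022). Zheng et al. (2022) escape a class of degenerate saddles by moving the redundant modes of a realization. The two cases of our Proposition 7 follow this distinction between minimal and redundant models. Our task is to make it uniform over nearly redundant models and over the dimension.

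Stamouli et al. (2024) obtain optimal finite-sample rates for the global least-squares estimator of identifiable scalar ARMA models. Wilms et al. (2023) analyse a convex two-stage estimator of sparse VARMA models. The general theories of local optima of Loh and Wainwright (2015) and Mei et al. (2018) use restricted strong convexity or nondegenerate critical points, and an unidentified VARMA model has neither.

## 3 Statistical guarantees for local optima

**Assumption 1.** The orders $p\ge0$, $q\ge1$ and the constant $K\ge2$ are fixed.

(i) The process is the Gaussian VARMA process of Section 2.1, with $\vartheta^0\in\mathcal R(K)$ and $K^{-1}I\preceq\Sigma\preceq KI$. The true orders may be smaller than $(p,q)$.

(ii) We have $0\prec\Psi_0\preceq KI$ and $0\le\nu_0\le Kd$. Every ridge variance is at least $1/K$, and the variances may depend on the data.

The default prior $\Psi_0=I$, $\nu_0=d+4$ is allowed when $K\ge5$. For either loss $\mathcal L$, define the *local optimization error*
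$$\eta_r(\vartheta)=\mathcal L(\vartheta)-\min\{\mathcal L(\vartheta+vh^\top):\ \|v\|=1,\ \|h\|\le r\}.$$
It vanishes if $\vartheta$ minimizes $\mathcal L$ over the Frobenius ball of radius $r$ around itself.

**Theorem 1 (Local optimization error and forecast error).** *Let Assumption 1 hold. There are $\rho,r_0\in(0,1)$ depending only on $(K,p,q)$, and for each $r\in(0,r_0]$ there are $c,C>0$ depending only on $(K,p,q,r)$, with the following property. Let $\delta\in(0,1/2)$, put*
$$\omega^2=\frac{d+\log(1/\delta)}{N}+\rho^m,$$
*and suppose $\omega\le c$. With probability at least $1-\delta$, the following hold for both losses and simultaneously for all $\vartheta\in\mathcal R(K)$.*

*(a) With no identifiability condition,*
$$\mathcal E(\vartheta)\le C\Big(\frac{\eta_r(\vartheta)}N+\omega^2\Big),\qquad \frac{\eta_r(\vartheta)}N\le C\big(\mathcal E(\vartheta)+\omega^2\big).$$

*(b) If $\iota(\vartheta)\ge1/K$, then*
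$$\mathcal E(\vartheta)+\|\vartheta-\vartheta^0\|^2\le C\Big(\frac{\|\nabla\mathcal L(\vartheta)\|^2}{N^2}+\omega^2\Big).$$

*(c) $\|\hat\Sigma(\vartheta)-\Sigma\|\le\mathcal E(\vartheta)+C\omega$.*

By part (a), $\eta_r=O(N\omega^2)$ is both necessary and sufficient for a well-conditioned fit to have error $O(\omega^2)$. Part (b) applies to the output of any gradient method, from any initialization. Its identification condition concerns the output, not the truth.

**Corollary 2 (Rate).** *On the event of Theorem 1, let $\hat\vartheta\in\mathcal R(K)$ satisfy one of the following:*

- *$\eta_r(\hat\vartheta)\le d$;*
- *$\nabla\mathcal L(\hat\vartheta)=0$ and $\iota(\hat\vartheta)\ge1/K$;*
- *$\hat\vartheta$ minimizes $\eta_r$ over $\mathcal R(K)$.*

*Then*
$$\mathcal E(\hat\vartheta)\le C\omega^2,\qquad \sum_{j\ge1}\|\Pi_j(\hat\vartheta)-\Pi_j^0\|_F^2\le Cd\,\omega^2,\qquad\|\hat\Sigma(\hat\vartheta)-\Sigma\|\le C\omega .$$
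*For fixed $\delta$ and $\log(T/d)/\log(1/\rho)\le m\le T/2$, we have $\omega^2=O(d/T)$.*

A fit of the third kind always exists, since $\eta_r$ is continuous and $\mathcal R(K)$ is compact. When the truth has an identification margin, exact local minimizers exist too.

**Proposition 3 (Existence of a good local minimizer).** *Let Assumption 1 hold and let $\iota(\vartheta^0)\ge1/K$. There are $r_1,c,C>0$ depending only on $(K,p,q)$ such that, if $\omega\le c$, the following holds with probability at least $1-\delta$. For either loss, every minimizer $\hat\vartheta$ over $\{\|\vartheta-\vartheta^0\|\le r_1\}$ is an interior point and satisfies*
$$\|\hat\vartheta-\vartheta^0\|^2+\mathcal E(\hat\vartheta)+\|\hat\Sigma(\hat\vartheta)-\Sigma\|^2\le C\omega^2 .$$

The proofs are in Appendices B and C. The usual comparison of $\mathcal L(\hat\vartheta)$ with $\mathcal L(\vartheta^0)$ is unavailable at a local optimum, and it only controls a sum over the $d$ series. We show instead that the population loss can always be lowered by $c\,\mathcal E(\vartheta)$ with one small rank-one step. Sampling noise affects this step by a fraction of that gain plus $O(\omega^2)$.

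**Remark (Scope).** The constants come from a compactness argument and are not explicit. The radius $r$ may be as small as desired, but $c$ and $C$ depend on it. Thus Corollary 2 need not cover a local minimizer that has both a vanishing basin and a vanishing identification margin. We also do not prove that a particular optimizer stays in $\mathcal R(K)$. That condition is to be checked on its output.

## 4 The global optimum

**Theorem 4 (Collapse of the global JMAP fit).** *Let $p,q\ge1$. Consider a sequence of problems satisfying Assumption 1 with $d\to\infty$, $m\to\infty$ and $d\le N\le\kappa d$ for a fixed $\kappa$. Let $\tilde\vartheta$ be any estimator with*
$$\mathcal L^{\rm JMAP}(\tilde\vartheta)\le\inf_\vartheta\mathcal L^{\rm JMAP}(\vartheta)+Nd,$$
*where the infimum is over all fits. Then $\big(\det\hat\Sigma(\tilde\vartheta)\big)^{1/d}\to0$ in probability.*

The proof is in Appendix D. A nilpotent moving-average matrix can pass the coefficients of several equations to a single equation, which then has enough lags to interpolate the data. Doing this for a fixed fraction of the series gains order $Nd\log N$ in the loss and costs only order $Nd$.

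To compare the two kinds of optimum, let $N/d$ be a large constant, let $m\to\infty$, and take $\delta=e^{-d}$. Consider the expected Kullback–Leibler divergence, per series, of the true one-step predictive law from the fitted Gaussian one.

- For the fits of Corollary 2 and Proposition 3, it is at most $C(\mathcal E+\|\hat\Sigma-\Sigma\|^2)=O(d/N)$.
- For the global minimizer, it is at least $(x-1-\log x)/2$ with $x=(\det\Sigma/\det\hat\Sigma)^{1/d}$, so it diverges.

The proof also shows that the global optimization error of the good fits satisfies $\eta/(Nd)\to\infty$. No bound in terms of $\eta/T$ can therefore explain their accuracy in this regime.

Degenerate global optima are familiar from Gaussian mixtures (Kiefer and Wolfowitz, 1956). Here the degeneracy occurs although the loss is bounded below. Theorem 4 is asymptotic and concerns the fitted covariance. It makes no claim about the point forecasts of the global minimizer.

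## 5 Lower bounds

**Proposition 5 (Optimal rate and the role of conditioning).** *There is an absolute constant $c>0$ such that the following hold for all $d\ge2$, all $T$ and every estimator $\hat\vartheta$.*

*(a) For $p\ge0$ and $q\ge1$, there is a model with $\vartheta^0\in\mathcal R(2)$ and $\Sigma=I$ under which $\mathcal E(\hat\vartheta)\ge c\min(1,d/T)$ with probability at least $1/16$.*

*(b) There is a VARMA$(1,1)$ model with $\Sigma=I$ under which $\mathcal E(\hat\vartheta)\ge c\min(1,d^2/T)$ with probability at least $1/16$. Its coefficient matrices are nilpotent with norm at most $3$, and its spectral density is bounded above and below by positive absolute constants.*

The proof is in Appendix E. Part (a) and Corollary 2 give the minimax rate $d/T$ over $\mathcal R(K)$ for $T\gtrsim d$. In part (b), both companion matrices have spectral radius zero. A cap on the spectral radius therefore cannot replace the norm bounds that define $\mathcal R(K)$.

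## Conclusion

For well-conditioned Gaussian VARMA models of fixed orders, a well-conditioned fit that is optimal against rank-one steps of a fixed radius forecasts at the same rate as a vector autoregression. This needs neither identifiability nor global optimization. In the proportional regime of Theorem 4, global optimization of the marginalized loss ruins the covariance estimate. It remains open to find explicit constants, to allow growing orders, and to design a descent method that provably stays well conditioned when the model is not identified.

## Appendix A. Preliminaries

The constants $c,C>0$ may change between occurrences. They never depend on $d,T,m$ or $\delta$. If $\vartheta\in\mathcal R(K)$ and $\|\vartheta'-\vartheta\|\le1/(2K(p+q))$, a Neumann series gives $\vartheta'\in\mathcal R(2K)$. All radii below are at most this value.

**Lemma 6 (Uniform geometry).** *There is $\rho\in(0,1)$ such that, for all $\vartheta\in\mathcal R(2K)$:*

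*(a) $\Phi,\Theta,\Phi^{-1},\Theta^{-1}$ are analytic and bounded by $C$ on $|z|\le\rho^{-2}$;*

*(b) $0\le\operatorname{pen}(\vartheta)\le Cd$ and $\|\nabla\operatorname{pen}(\vartheta)\|_F\le C\sqrt d$.*

*Proof.* (a) The coefficients have norm at most $2K$, so both polynomials are $C$-Lipschitz on $|z|\le2$. A Neumann series extends the bound on the inverses to a slightly larger disk.

(b) Consider the autoregression with polynomial $\Phi$ and identity innovation covariance; $\Theta$ is treated in the same way. The Levinson recursion computes from its autocovariances the forward and backward prediction-error covariances $\Sigma_s^f,\Sigma_s^b$ and the Cholesky-normalized partial autocorrelations $P_s$. By Paulin and Elvira (2026, Section 2.1 and Appendix A),
$$\Sigma_s^f=\operatorname{chol}(\Sigma^f_{s-1})(I-P_sP_s^\top)\operatorname{chol}(\Sigma^f_{s-1})^\top,\qquad M_s=P_s\operatorname{chol}(I-P_s^\top P_s)^{-\top}.$$
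The spectral density of this autoregression is bounded above and below, so all $\Sigma^f_s,\Sigma_s^b$ have eigenvalues in $[c,C]$. Hence $I-P_sP_s^\top\succeq cI$, $\|M_s\|\le C$ and $\operatorname{pen}\le Cd$.

The autocovariances are Fourier coefficients of $\Phi^{-1}\Phi^{-*}$, so their differentials are bounded in Frobenius norm. The remaining steps are a bounded number of sums and products of bounded matrices, and of inversions and Cholesky factorizations of well-conditioned matrices. Each has a bounded differential in Frobenius norm. For Cholesky factorization, this holds because triangular truncation is a Frobenius contraction. Thus $\|\nabla\operatorname{pen}\|_F\le C\sum_s\|M_s\|_F\le C\sqrt d$. ∎

By Cauchy's estimate, an analytic matrix function bounded by $b$ on $|z|\le\rho^{-2}$, in any of our three matrix norms, has $j$th coefficient at most $b\rho^{2j}$ in that norm. We use this without further comment.

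The spectral density of $Z$ is bounded above and below, so for matrices $F_j$,
$$c\,\Big\|\sum_jF_jF_j^\top\Big\|\le\Big\|\sum_jF_jZ_{t-j}\Big\|_2^2\le C\,\Big\|\sum_jF_jF_j^\top\Big\|.\tag{2}$$
Subtracting the equations (1) for two fits gives
$$\Theta'(B)(\varepsilon_t-\varepsilon'_t)=(\vartheta'-\vartheta)x_t .\tag{3}$$
Taking either fit to be the truth yields
$$\Theta^0(B)e_t=(\vartheta^0-\vartheta)x_t,\qquad\Theta(B)e_t=(\vartheta^0-\vartheta)x_t^0 .\tag{4}$$
We write $\Delta=\mathcal E(\vartheta)^{1/2}$, which is at most $C$ on $\mathcal R(2K)$.

## Appendix B. Descent for the population loss

**Proposition 7 (Dimension-free descent).** *Let $\vartheta,\vartheta^0\in\mathcal R(K)$, and let $\Sigma$ and a symmetric matrix $W$ have eigenvalues in $[1/K,K]$. Put $V(\vartheta)=\mathbb E\,\varepsilon_t^\top W\varepsilon_t$.*

*(a) For every $r>0$ there is $c=c(K,p,q,r)>0$, and there are vectors $v,h$, such that*
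$$\|v\|=1,\quad\|h\|\le r,\quad\|h^\top x_t\|_2\le\Delta,\qquad V(\vartheta+vh^\top)\le V(\vartheta)-c\Delta^2 .$$

*(b) If $\iota(\vartheta)\ge1/K$, then $\|\nabla V(\vartheta)\|\ge c\Delta$ with $c=c(K,p,q)>0$.*

We argue by contradiction. If a statement fails, there is a sequence of instances, of arbitrary dimensions and with $\Delta>0$, along which the best admissible decrease in (a) is $o(\Delta^2)$, or $\|\nabla V\|=o(\Delta)$ in (b). We suppress the index of this sequence. The symbols $O$ and $o$ refer to it, and all vectors may vary along it.

### B.1 Reduction to an orthogonality statement

Write $\Theta^{-1}=\sum_j\Omega_jz^j$ and define the adjoint process
$$u_t=\sum_{j\ge0}\Omega_j^\top We_{t+j}.$$
Then $\|u_t\|_2=O(\Delta)$ and
$$We_t=u_t-\sum_{j=1}^q\Theta_j^\top u_{t+j}.\tag{5}$$

For $h=(\alpha_1;\dots;\alpha_p;\beta_1;\dots;\beta_q)$ and a unit vector $v$, put
$$\beta_h(z)=\sum_{j=1}^q\beta_j^\top z^j,\qquad\varphi_h(z)=\beta_h(z)\Theta(z)^{-1}v .$$
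Let $\|h\|\le r$. The fit $\vartheta'=\vartheta+vh^\top$ has $\Theta'=\Theta+v\beta_h$, so $\Theta'^{-1}v=\Theta^{-1}v/(1+\varphi_h)$. The scalar function $(1+\varphi_h)^{-1}=v^\top\Theta\Theta'^{-1}v$ has coefficients bounded in $\ell^1$. Using (3) and the independence of $a_t$ from the past, we obtain
$$V(\vartheta+vh^\top)-V(\vartheta)=-2v^\top\mathbb E\big[u_t\,(1+\varphi_h(B))^{-1}h^\top x_t\big]+O(\|h^\top x_t\|_2^2).\tag{6}$$
In particular, $\nabla V=-2\,\mathbb E u_tx_t^\top$.

Call $h$ a *test* if $\|h\|=O(1)$ and $\|h^\top x_t\|_2=O(\Delta)$. Call it a *null test* if in addition $\|h^\top x_t\|_2=o(\Delta)$.

Suppose (a) fails. Let $h$ be a test and $h_0$ a null test with $\|h_0\|\le r/2$. For small fixed $\tau$ of either sign, the step $v(h_0+\tau h)^\top$ is eventually admissible. By (6),
$$2\tau\,v^\top\mathbb E\big[u_t(1+\varphi_{h_0}(B))^{-1}h^\top x_t\big]\le O(\tau^2\Delta^2)+o(\Delta^2).$$
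Dividing by $|\tau|\Delta^2$, passing to the limit and then letting $\tau\to0$ gives
$$v^\top\mathbb E\big[u_t\,(1+\varphi_{h_0}(B))^{-1}h^\top x_t\big]=o(\Delta^2).\tag{7}$$

We will show that the failure of either statement implies, along a subsequence,
$$\mathbb E[u_{t+k}\,h^\top x_t]=o(\Delta^2)\qquad\text{for every test }h\text{ and every fixed }k\ge0.\tag{8}$$
This is contradictory. Choose a unit vector $w$ with $\|w^\top e_t\|_2=\Delta$. By (4),
$$w^\top e_t=\sum_{k\ge0}h_k^\top x_{t-k},\qquad h_k^\top=w^\top\Omega_k^0(\vartheta^0-\vartheta),\qquad\|h_k^\top x_t\|_2\le C\rho^k\Delta .$$
Each $h_k$ is a test. By (5), (8) and dominated convergence,
$$\Delta^2=\sum_{k\ge0}w^\top\mathbb E[e_{t+k}\,h_k^\top x_t]=o(\Delta^2).$$

It remains to prove (8). Let $\sigma^2=\lambda_{\min}(\operatorname{Cov}x_t)$. After passing to a subsequence, either $\sigma\ge c\Delta$ for some $c>0$, or $\sigma=o(\Delta)$.

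### B.2 The case $\sigma\ge c\Delta$

Let $\mathcal X_t$ be the span of the entries of $x_t$. We have
$$\|\mathbb E[u_ts]\|=o(\Delta)\,\|s\|_2\qquad\text{uniformly over }s\in\mathcal X_t.\tag{9}$$
For (a), this is (7) with $h_0=0$, since every $s\in\mathcal X_t$ of norm $\Delta$ comes from a test. For (b), inequality (2) gives $\sigma\ge c$. So (b) always falls under the present case, and (9) follows from $\|\nabla V\|=o(\Delta)$.

*Step 1 (true and fitted forecasts).* Let $\mathsf P$ be the orthogonal projection onto the closed span $\mathcal H$ of the entries of $Z_s$, $s<0$. Write $\Phi^{-1}\Theta=\sum_jH_jz^j$. Define
$$\hat Z_k=Z_k-\sum_{j=0}^kH_{k-j}\varepsilon_j,$$
where the sum is empty for $k<0$. The entries of $\hat Z_k$ lie in $\mathcal H$, and $\Phi(B)\hat Z_k=\Theta(B)(\varepsilon_k1_{k<0})$. Put
$$\xi=(\mathsf PZ_k)_{k=q-p}^{q-1},\qquad\zeta=(\hat Z_k)_{k=q-p}^{q-1},\qquad U=(\mathsf Pu_k)_{k=0}^{q-1}.$$
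If $p=0$, then $\xi$ and $\zeta$ are empty and Step 3 is not needed. We have
$$\mathsf PZ_k-\hat Z_k=\sum_{j=0}^kH_{k-j}\mathsf Pe_j,\qquad\text{so}\qquad\|\xi-\zeta\|_2=O(\Delta).\tag{10}$$

The entries of $\zeta$ lie in $\mathcal X_l$ for every $l=0,\dots,q$. Indeed, the definition puts the entries of $\hat Z_k$ in $\mathcal X_l$ for $l-p\le k<l$. The recursion for $\hat Z_k$ extends this to all $k\ge l-p$, because the residuals it involves are among $\varepsilon_{l-q},\dots,\varepsilon_{-1}$. Hence (9) gives
$$\|\mathbb E[g\,\mathsf Pu_l]\|=o(\Delta)\|g\|_2\qquad\text{for }g=w^\top\zeta\text{ and }0\le l\le q.\tag{11}$$
Moreover, $\mathcal X_q$ is spanned by the entries of $\zeta,\varepsilon_0,\dots,\varepsilon_{q-1}$. In the representation $w^\top\zeta=h^\top x_q$ given by the definition of $\hat Z_k$, the coefficients of the lagged $Z$ are the entries of $w$. Therefore
$$\|w^\top\zeta\|_2\ge\sigma\|w\|.\tag{12}$$

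*Step 2 ($\zeta$ and $\mathsf Pu_q$ are bounded linear images of $(\xi,U)$).* Put $f_k=1_{k\ge0}\,\mathsf Pe_k$ and $n_k=\Theta(B)f_k$. For $k\ge q$ we have $n_k=\Phi(B)\mathsf PZ_k$ and $\Phi^0(B)\mathsf PZ_k=0$. The second recursion has initial values $\xi$. So for $k\ge q$, $n_k$ is the image of $\xi$ under a matrix of norm at most $C\rho^k$.

Since $f_k=\sum_{l=0}^k\Omega_{k-l}n_l$, for $k\ge0$ we have
$$\mathsf Pu_k=\sum_{l\ge0}Q_{kl}n_l,\qquad Q_{kl}=\sum_{i\ge\max(k,l)}\Omega_{i-k}^\top W\Omega_{i-l}.$$
The quadratic form of $(Q_{kl})_{0\le k,l<q}$ at $(w_l)$ is the mean of $\|W^{1/2}\Theta(z)^{-1}\sum_lw_lz^l\|^2$ over the unit circle. This block matrix therefore has a bounded inverse. It follows that $n_0,\dots,n_{q-1}$ are bounded linear images of $(\xi,U)$. The same is then true of $\mathsf Pu_q$, of $f_0,\dots,f_{q-1}$ and, by (10), of $\zeta$. Write
$$\zeta=L\xi+L'U,\qquad\|L\|+\|L'\|=O(1).$$

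*Step 3 (the square matrix $L$ eventually has a bounded inverse).* Otherwise, along a subsequence there are unit vectors $w$ with $\|w^\top L\|\to0$. Consider
$$g=w^\top(I-L)\zeta=w^\top L(\xi-\zeta)+w^\top L'U .$$
Multiply by $g$ and take expectations. By (10) and (11), $\|g\|_2^2=o(\Delta)\|g\|_2$. But (12) gives $\|g\|_2\ge(1-o(1))\sigma$, which contradicts $\sigma\ge c\Delta$.

*Step 4 (the adjoint process nearly obeys a recursion).* By Steps 2 and 3, $\mathsf Pu_q=L_1\zeta+L_2U$ with bounded $L_1,L_2$. For a unit vector $w$, apply (11) to
$$g=w^\top L_1\zeta=w^\top(\mathsf Pu_q-L_2U).$$
This gives $\|g\|_2^2=o(\Delta)\|g\|_2$, so $\|\mathsf Pu_q-L_2U\|_2=o(\Delta)$.

Now let $g\in\mathcal H$ have norm $O(1)$, and put $y_k=\mathbb E[u_kg]$. Shifting $g$ back in time keeps it in $\mathcal H$, so stationarity gives
$$y_{k+q}=L_2\,(y_k;\dots;y_{k+q-1})+o(\Delta),\qquad k\ge0 .$$
Suppose $g$ is a combination of the entries of $\zeta$, or of the entries of $\varepsilon_{-1}$. Then $g\in\mathcal X_l$ for $0\le l<q$, so $y_0,\dots,y_{q-1}=o(\Delta)$ by (9). By induction, $y_k=o(\Delta)$ for every fixed $k\ge0$.

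*Step 5 (conclusion).* Write $s\in\mathcal X_q$ of unit norm as $s=g+\sum_{j=0}^{q-1}w_j^\top\varepsilon_j$, with $g$ a combination of the entries of $\zeta$. The vector $((I-\mathsf P)\varepsilon_j)_{0\le j<q}$ is the image of $(a_j)_{0\le j<q}$ under the block triangular Toeplitz matrix of $A(z)A^0(z)^{-1}$. That matrix has a bounded inverse. Since $\|(I-\mathsf P)s\|_2\le1$, we get $\|w_j\|=O(1)$, and hence $\|g\|_2=O(1)$.

Step 4 and stationarity now give $\mathbb E[u_{q+k}s]=o(\Delta)$ for every fixed $k\ge0$. This implies (8).

### B.3 The case $\sigma=o(\Delta)$

Only (a) is concerned here, so (7) is available.

*Step 1 (a nonzero limiting multiplier).* There is a null test $h_*$ of unit norm. Since $\sigma\to0$, inequality (2) shows that its $\beta$-part stays bounded away from zero. The first $q$ coefficients of $\beta_{h_*}\Theta^{-1}$ determine $\beta_{h_*}$ through a bounded linear map. Along a subsequence, the coefficient at one fixed lag therefore has norm at least $c$. Let $v_*$ be the unit vector in its direction.

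Any unit vector $v$ equals $(v+2v_*)-2v_*$, and both terms, once normalized, have inner product at least $1/3$ with $v_*$. So if (8) fails, there are a test $h$, a lag $k_0$ and unit vectors $v$ with $v^\top v_*\ge1/3$, such that $v^\top\mathbb E[u_{t+k_0}h^\top x_t]/\Delta^2$ stays away from zero along a subsequence.

Pass to a further subsequence along which all the limits
$$\gamma_k=\lim v^\top\mathbb E[u_{t+k}\,h^\top x_t]/\Delta^2$$
exist and the coefficients of $\varphi_{h_*}$ converge. The sequence $(\gamma_k)$ is bounded, and $\gamma_{k_0}\ne0$.

Let $\ell^1$ be the Banach algebra of real power series with absolutely summable coefficients. Uniform geometric decay gives $\varphi_{h_*}\to z\psi(z)$ in $\ell^1$, and $\psi\ne0$ by the choice of $v$. Define the continuous linear functional $\Lambda(\sum_kc_kz^k)=\sum_kc_k\gamma_k$. We show that $\Lambda=0$, which is a contradiction.

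*Step 2 (null tests are closed under a shift).* For a null test $h_0=(\alpha;\beta)$, put
$$h_0'=(\alpha_2;\dots;\alpha_p;0;\beta_2;\dots;\beta_q;0)-\vartheta^\top\beta_1 .$$
By (1), $h_0'^\top x_t=h_0^\top x_{t+1}-(\alpha_1+\beta_1)^\top Z_t$. So if $h_0^\top x_t=\sum_{j\ge1}w_j^\top Z_{t-j}$, then $h_0'^\top x_t=\sum_{j\ge1}w_{j+1}^\top Z_{t-j}$. By (2), $h_0'$ is again a null test. Also $\beta_{h_0'}=\beta_{h_0}/z-\beta_1^\top\Theta$, which gives
$$\varphi_{h_0'}=\varphi_{h_0}/z-\beta_1^\top v .$$
Let $\mathsf S\psi=(\psi-\psi(0))/z$ be the backward shift. Null tests form a linear space, so every element of
$$\mathcal M=\operatorname{span}\{z\,\mathsf S^j\psi:\ j\ge0\}$$
is the $\ell^1$ limit of $\varphi_{h_0}$ for some null test $h_0$.

*Step 3 (the multipliers generate everything).* Fix $\varphi\in\mathcal M$ with null test $h_0$. Applying (7) to $\lambda h_0$ gives $\Lambda((1+\lambda\varphi)^{-1})=0$ for all small real $\lambda$. Hence $\Lambda(\varphi^j)=0$ for all $j\ge0$. By polarization and continuity, $\Lambda$ vanishes on the closed unital subalgebra $\mathcal A\subseteq\ell^1$ generated by $\mathcal M$.

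Write $\psi=\sum_j\psi_jz^j$ and put $\chi=\sum_j\psi_j\mathsf S^j\psi$. Both $z\chi$ and $\chi=\chi(0)+z\,\mathsf S\chi$ belong to $\mathcal A$. The $k$th coefficient of $\chi$ is $\sum_j\psi_j\psi_{j+k}$, so on the unit circle
$$2\operatorname{Re}\chi=\chi(0)+|\psi|^2\ge\sum_j\psi_j^2>0 .$$
For small $\lambda>0$ we therefore have $\sup_{|z|\le1}|1-\lambda\chi|<1$. This supremum is the spectral radius of $1-\lambda\chi$ in $\ell^1$. So $1/\chi=\lambda\sum_j(1-\lambda\chi)^j$ belongs to $\mathcal A$, and hence so does $z=(z\chi)(1/\chi)$. Thus $\mathcal A=\ell^1$ and $\Lambda=0$.

This proves (8) in the second case and completes the proof of Proposition 7. ∎

## Appendix C. Proof of Theorem 1

### C.1 High-probability events

Let $\hat{\mathbb E}$ denote the average over $t=m+1,\dots,T$. Define the normalized true regressors
$$\bar x_t=\big(\operatorname{Cov}(x_t^0)+\omega^2I\big)^{-1/2}x_t^0 .$$
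They do not depend on the fit, so no covering of the parameter space is needed.

**Lemma 8 (Sample moments).** *If $\omega\le1/2$, then with probability at least $1-\delta$, for all $i,j\ge0$:*

*(a) $\|(\hat{\mathbb E}-\mathbb E)Z_{t-i}Z_{t-j}^\top\|\le C\omega(1+i+j)$;*

*(b) $\|(\hat{\mathbb E}-\mathbb E)\bar x_{t-i}\bar x_{t-j}^\top\|\le C\sqrt\omega\,(1+i+j)$;*

*(c) $\|\hat{\mathbb E}\,a_t\bar x_{t-j}^\top\|\le C\omega(1+j)$.*

*Proof.* We follow the spectral-density method of Basu and Michailidis (2015). Let $(y_t)_{m<t\le T}$ be a centred Gaussian vector whose covariance has norm at most $b$. Lemma 1 of Laurent and Massart (2000) gives
$$|(\hat{\mathbb E}-\mathbb E)y_t^2|\le2b\big(\sqrt{s/N}+s/N\big)\quad\text{with probability at least }1-2e^{-s}.\tag{13}$$
Take $s=C(d+\log(1/\delta))(1+i+j)$. Use polarization, and a union bound over $1/4$-nets of the unit spheres and over $(i,j)$. With $b=C$, this proves (a).

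For a unit vector $w$, write $w^\top\bar x_t=\sum_kw_k^\top Z_{t-k}$. Its variance is at most one, so $\|w_k\|\le C$ by (2). Also $\|w_k\|\le C\rho^k/\omega$. Hence $\sum_k\|w_k\|\le C\log(1/\omega)$. The same argument with $b=C\log^2(1/\omega)\le C\omega^{-1/2}$ proves (b).

For (c), note that $\bar x_{t-j}$ is determined by time $t-1$. For unit vectors $v,w$, the variable
$$\exp\Big(\omega\sum_t(v^\top a_t)(w^\top\bar x_{t-j})-\tfrac12K\omega^2\sum_t(w^\top\bar x_{t-j})^2\Big)$$
therefore has mean at most one. With probability at least $1-e^{-s}$,
$$\hat{\mathbb E}(v^\top a_t)(w^\top\bar x_{t-j})\le\tfrac12K\omega\,\hat{\mathbb E}(w^\top\bar x_{t-j})^2+\frac{s}{\omega N}.$$
Part (b) and the same union bound give (c). ∎

We work on this event from now on. Write $A(z)=\sum_jA_jz^j$ and $\hat\Gamma_{ij}=\hat{\mathbb E}Z_{t-i}Z_{t-j}^\top$. Then
$$R/N=\sum_{i,j\le m}A_i\hat\Gamma_{ij}A_j^\top,\tag{14}$$
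and the unrestricted sum equals $\hat{\mathbb E}\varepsilon_t\varepsilon_t^\top$. Put $S=(\Psi_0+R)/N$. By Lemma 8(a),
$$\|S-\Sigma-\operatorname{Cov}(e_t)\|\le C\omega\qquad\text{on }\mathcal R(2K).\tag{15}$$
For small $\omega$, the eigenvalues of $S$ thus lie in $[1/(2K),C]$. Since $(\nu_0+d+1)/N\le C\omega^2$, part (c) of the theorem follows.

For RLS, put $W=I$ and $N_1=N$. For JMAP, put $W=S(\vartheta)^{-1}$ and $N_1=N+\nu_0\le2N$. We hold $W$ fixed when $\vartheta$ is perturbed. Proposition 7 is deterministic, so it applies to this $W$ after enlarging its constant $K$.

### C.2 Rank-one steps

Let $\vartheta\in\mathcal R(K)$ and $\vartheta'=\vartheta+vh^\top$, with $\|v\|=1$ and $\|h\|\le r$. Put
$$\varsigma=\|h^\top x_t\|_2,\qquad\mu=\varsigma+\Delta+\omega,$$
$$J=S(\vartheta')-S(\vartheta),\qquad\bar J=\operatorname{Cov}(\varepsilon'_t)-\operatorname{Cov}(\varepsilon_t).$$
We claim that
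$$\|\bar J\|_*\le C\mu^2,\qquad\|J-\bar J\|_*\le C\omega\mu+C\sqrt\omega\,\mu^2.\tag{16}$$

For any matrix $F$ we have $Fx_t^0=\bar F\bar x_t$, with $\|\bar F\|\le\|Fx^0_t\|_2+\omega\|F\|$. By the second identity in (4), $e_t$ is therefore a causal filter of $\bar x_t$ whose transfer function is bounded by $C(\Delta+\omega)$ on $|z|\le\rho^{-2}$.

Next, $h^\top x_t=h^\top x^0_t+\beta_h(B)e_t$, and $\|h^\top x_t^0\|_2\le\varsigma+C\Delta$. By (3),
$$D_t:=\varepsilon_t-\varepsilon_t'=\Theta'(B)^{-1}v\,h^\top x_t$$
is a causal filter of $\bar x_t$ whose transfer function has rank at most one and norm at most $C\mu$. Its $j$th coefficient thus has nuclear norm at most $C\mu\rho^{2j}$.

Substitute these expansions into
$$\varepsilon'_t\varepsilon_t'^\top-\varepsilon_t\varepsilon_t^\top=-(a_t+e_t)D_t^\top-D_t(a_t+e_t)^\top+D_tD_t^\top .$$
Taking expectations gives the bound on $\bar J$. Under $\hat{\mathbb E}-\mathbb E$, the terms containing $a_t$ contribute at most $C\omega\mu$ in nuclear norm, by Lemma 8(c). The others contribute at most $C\sqrt\omega\,\mu^2$, by Lemma 8(b).

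Finally, $A'-A=-\Theta'^{-1}vh^\top G$ has coefficients of nuclear norm at most $C\rho^{2j}$. The truncation in (14) therefore changes $J$ by at most $C\rho^m\le C\omega\mu$ in nuclear norm. This proves (16).

Both $S(\vartheta)$ and $S(\vartheta')$ are well conditioned. Concavity and a second-order expansion of $\log\det$, together with Lemma 6(b), give for both losses
$$\tfrac{N_1}2\big(\operatorname{tr}WJ-C\|J\|_*^2\big)-Cd\ \le\ \mathcal L(\vartheta')-\mathcal L(\vartheta)\ \le\ \tfrac{N_1}2\operatorname{tr}WJ+Cd.\tag{17}$$
The constants in (16) and (17) do not depend on $r$.

### C.3 Proof of parts (a) and (b)

*First inequality of (a).* Take the step of Proposition 7(a). Then $\varsigma\le\Delta$ and $\operatorname{tr}W\bar J\le-c\Delta^2$. For small $\omega$, (16) gives
$$\operatorname{tr}WJ\le-c\Delta^2+C\omega(\Delta+\omega)+C\sqrt\omega(\Delta+\omega)^2\le-\tfrac c2\Delta^2+C\omega^2 .$$
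By (17) and $d\le N\omega^2$, we obtain $\eta_r(\vartheta)\ge cN\Delta^2-CN\omega^2$.

*Second inequality of (a).* Take any step as in Section C.2. Since $v\,h^\top x_t=\Theta'(B)D_t$, we have $\mathbb ED_t^\top WD_t\ge c\varsigma^2$. Expanding $D_t$ in lags of $h^\top x_t$ gives $|\mathbb Ee_t^\top WD_t|\le C\varsigma\Delta$. By (16),
$$\operatorname{tr}WJ-C\|J\|_*^2\ge c\varsigma^2-C\big(\varsigma\Delta+\omega\mu+\sqrt\omega\,\mu^2+\mu^4\big).$$
Here $\varsigma\le Cr_0$ and $\Delta\le C$. If $r_0$ and $\omega$ are small, the right side is at least $-C(\Delta^2+\omega^2)$. Now (17) gives $\eta_r(\vartheta)\le CN(\Delta^2+\omega^2)$.

*Part (b).* For unit vectors $v,h$, the derivative of $A$ in the direction $vh^\top$ is $-\Theta^{-1}vh^\top G$. Its coefficients have nuclear norm at most $C\rho^{2j}$. Differentiating (14) and using Lemma 8(a) gives
$$\|\nabla\operatorname{tr}(WS)-\nabla V\|\le C\omega\tag{18}$$
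on $\mathcal R(2K)$, uniformly over fixed matrices $W$ of bounded norm. We have $\nabla\mathcal L=\frac{N_1}2\nabla\operatorname{tr}(WS)+\nabla\operatorname{pen}$. By Lemma 6(b) and Proposition 7(b),
$$c\Delta\le\|\nabla V\|\le2\|\nabla\mathcal L\|/N+C\omega .$$
Finally, (2), (4) and the margin condition give
$$\|\vartheta-\vartheta^0\|\le C\|(\vartheta^0-\vartheta)x_t\|_2\le C\Delta.\tag{19}$$
This completes the proof of Theorem 1. ∎

### C.4 Proof of Corollary 2

The bound on $\mathcal E$ in the first two cases follows from Theorem 1(a) and (b). In the third case, the second inequality of (a) gives $\eta_r(\hat\vartheta)\le\eta_r(\vartheta^0)\le CN\omega^2$, and the first inequality then applies.

By (2), the matrix $\sum_j(\Pi_j-\Pi_j^0)(\Pi_j-\Pi_j^0)^\top$ has norm at most $C\mathcal E$, so its trace is at most $Cd\,\mathcal E$. The covariance bound is Theorem 1(c). ∎

### C.5 Proof of Proposition 3

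Let $\mathcal B=\{\|\vartheta-\vartheta^0\|\le r_1\}$. The functions $\Theta^{-1},A,G$ are $C$-Lipschitz in $\vartheta\in\mathcal B$ for the operator norm, uniformly on $|z|\le\rho^{-2}$. So for small $r_1$ we have $\iota\ge1/(2K)$ on $\mathcal B$. For $\lambda\in[0,1]$, put
$$S_\lambda=(1-\lambda)\operatorname{Cov}(\varepsilon_t)+\lambda S .$$
Let $F_\lambda=\operatorname{tr}S_\lambda$ for RLS, and $F_\lambda=\log\det S_\lambda$ for JMAP.

*Step 1 (strong convexity).* Let dots denote derivatives along a direction $\dot\vartheta$ with $\|\dot\vartheta\|_F=1$. Then
$$\dot A=-\Theta^{-1}\dot\vartheta\,G,\qquad\ddot A=-2\Theta^{-1}\dot\Theta\dot A .$$
On $|z|\le\rho^{-2}$, these are bounded in Frobenius and nuclear norm respectively, and in those norms they vary by at most $Cr_1$ over $\mathcal B$.

At $\lambda=0$ and $\vartheta=\vartheta^0$, we have $\dot S_\lambda=0$ and $\ddot S_\lambda=2\operatorname{Cov}(\dot\varepsilon_t^0)$, where $\dot\varepsilon_t^0=-\Theta^0(B)^{-1}\dot\vartheta x^0_t$. By (14) and Lemma 8(a), for all $\lambda$ and throughout $\mathcal B$,
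$$\|S_\lambda-\Sigma\|+\|\dot S_\lambda\|_F+\|\ddot S_\lambda-2\operatorname{Cov}(\dot\varepsilon^0_t)\|_*\le C(r_1+\omega).$$
The margin condition gives $\operatorname{tr}\operatorname{Cov}(\dot\varepsilon^0_t)\ge c\,\mathbb E\|\dot\vartheta x_t^0\|^2\ge c$. The second derivative $\ddot F_\lambda$ equals $\operatorname{tr}\ddot S_\lambda$ or $\operatorname{tr}S_\lambda^{-1}\ddot S_\lambda-\operatorname{tr}[(S_\lambda^{-1}\dot S_\lambda)^2]$. It is therefore at least $c$ on $\mathcal B$ when $r_1$ and $\omega$ are small.

*Step 2 (continuation).* The minimizer $\vartheta_\lambda$ of $F_\lambda$ over $\mathcal B$ is unique and continuous in $\lambda$, and it equals $\vartheta^0$ at $\lambda=0$. Whenever it is interior, it is a stationary point of $\operatorname{tr}(WS_\lambda)$, with $W=I$ or $W=S_\lambda(\vartheta_\lambda)^{-1}$. Then (18), Proposition 7(b) and (19) give $\|\vartheta_\lambda-\vartheta^0\|\le C\omega$. If $C\omega<r_1/2$, the path cannot reach the boundary, so this bound holds at $\lambda=1$.

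*Step 3 (the penalty).* Up to an additive constant, $\mathcal L=\frac{N_1}2F_1+\operatorname{pen}$. For a minimizer $\hat\vartheta$ over $\mathcal B$, strong convexity gives
$$cN\|\hat\vartheta-\vartheta_1\|_F^2\le\operatorname{pen}(\vartheta_1)\le Cd .$$
Hence $\|\hat\vartheta-\vartheta^0\|\le C\omega$, and $\hat\vartheta$ is interior for small $\omega$. The remaining bounds follow from (4) and (15). ∎

## Appendix D. Proof of Theorem 4

Fix a large integer $\ell$; eventually $m\ge\ell$. Constants $C_\ell$ may depend on $\ell$ and $\kappa$, while $c$ and $C$ do not. Let $d_1=\lfloor d/2\rfloor$, $d_2=d-d_1$ and $k=\lfloor d_1/\ell\rfloor$.

We use two matrices with rows indexed by $t=m+1,\dots,T$. Row $t$ of $Y$ holds the first $d_1$ coordinates of $Z_t$. Row $t$ of $X$ holds the last $d_2$ coordinates of each of $Z_{t-1},\dots,Z_{t-\ell}$.

*Step 1 (interpolation with bounded coefficients).* Each column of $X$ has covariance at least $cI$, so $\mathbb EXX^\top\succeq c_1\ell d\,I$ for some $c_1>0$. Each entry of $XX^\top$ is the inner product of two jointly Gaussian vectors of dimension $\ell d_2$, whose covariances have norm at most $C$. Its variance is thus at most $C\ell d$, and
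$$\mathbb E\|XX^\top-\mathbb EXX^\top\|_F^2\le CN^2\ell d .$$
Let $n_0$ be the number of eigenvalues of $XX^\top$ below $c_1\ell d/2$. Each contributes at least $(c_1\ell d/2)^2$ to the squared Frobenius norm, so $\mathbb En_0\le C\kappa^2d/\ell$. By Markov's inequality and (13), with probability at least $1-C\kappa^2/\ell-o(1)$,
$$n_0\le d/8,\qquad\|Y\|^2\le CN,\qquad\sum_{t=m+1}^T\|Z_{t-j}\|^2\le CNd\quad(0\le j\le\ell).$$
We work on this event.

The vectors $w$ for which $Yw$ is orthogonal to those $n_0$ eigenvectors form a space of dimension at least $d_1-n_0\ge k$. Choose $k$ orthonormal vectors in it and pad them with zeros to form $U_1\in\mathbb R^{d\times k}$. Minimum-norm interpolation gives matrices $\Xi_1,\dots,\Xi_\ell\in\mathbb R^{k\times d}$, supported on the last $d_2$ columns, such that
$$U_1^\top Z_t=\sum_{j=1}^\ell\Xi_jZ_{t-j}\quad(m<t\le T),\qquad\|\Xi_j\|^2\le\frac{2\|Y\|^2}{c_1\ell d}\le\frac{C\kappa}\ell.\tag{20}$$

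*Step 2 (a VARMA(1,1) realization).* Choose $U_2,\dots,U_\ell\in\mathbb R^{d\times k}$, supported on the first $d_1$ rows, so that $[U_1,\dots,U_\ell]$ has orthonormal columns. Define a fit $\vartheta^\dagger$ by
$$\Theta_1=\sum_{j<\ell}U_jU_{j+1}^\top,\qquad\Pi_1=\sum_{j\le\ell}U_j\Xi_j,\qquad\Phi_1=\Theta_1+\Pi_1,$$
with all other AR and MA coefficients zero.

We have $\Theta_1^\ell=0$ and $\Pi_1\Theta_1=\Pi_1^2=0$, so $\Phi_1^{\ell+1}=0$. Hence $\vartheta^\dagger\in\mathcal R(C_\ell)$, and Lemma 6(b) gives $\operatorname{pen}(\vartheta^\dagger)\le C_\ell d$.

Its autoregressive coefficients are $\Pi_j=\Theta_1^{j-1}\Pi_1$. They satisfy $U_1^\top\Pi_j=\Xi_j$ for $j\le\ell$ and vanish for $j>\ell$. By (20), $U_1^\top R(\vartheta^\dagger)=0$. Also $\operatorname{tr}R(\vartheta^\dagger)\le C_\ell Nd$.

*Step 3 (comparison).* Apply Hadamard's inequality to $S=(\Psi_0+R)/N$, in an orthonormal basis that starts with the columns of $U_1$. Using $\log x\le x$ for the other diagonal entries, we obtain
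$$\log\det S(\vartheta^\dagger)\le k\log(K/N)+C_\ell d .$$
The penalty is nonnegative and $\hat\Sigma\preceq S$. The assumption on $\tilde\vartheta$ therefore gives
$$\frac1d\log\det\hat\Sigma(\tilde\vartheta)\le C_\ell-\frac kd\log N .$$
The right side tends to $-\infty$, because $k/d\to1/(2\ell)$. The event has probability at least $1-C\kappa^2/\ell-o(1)$, and $\ell$ is arbitrary. ∎

## Appendix E. Proof of Proposition 5

Keep $d_1,d_2$ as above, let $1\le\ell\le d_1$, and put $\tau^2=\min\{1/(6T),1/(\ell d)\}$. Let $b_1,\dots,b_\ell\in\mathbb R^d$ vanish in the first $d_1$ coordinates and have entries $\pm\tau$ in the others. With $\mathbf e_j$ the standard basis vectors, take $\Sigma=I$ and
$$\Theta_1=2\sum_{j<\ell}\mathbf e_j\mathbf e_{j+1}^\top,\qquad\Pi_1=\sum_{j\le\ell}2^{1-j}\mathbf e_jb_j^\top,\qquad\Phi_1=\Theta_1+\Pi_1 .$$
As in Appendix D, $\Theta_1$ and $\Phi_1$ are nilpotent. Their norms are at most $3$, since $\|\Pi_1\|\le1$. The coordinates beyond $\ell$ are independent white noises, and
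$$Z_{i,t}=a_{i,t}+2^{1-i}\sum_{j=1}^{\ell-i+1}b_{i+j-1}^\top Z_{t-j},\qquad i\le\ell.\tag{21}$$

We use Assouad's argument (Tsybakov, 2009, Chapter 2). Reveal the whole path of the last $d_2$ coordinates, whose law does not depend on the signs. By (21), two models that differ in one sign are at Kullback–Leibler divergence at most
$$2T\tau^2\sum_{i\ge1}4^{1-i}\le1/2 .$$
By Pinsker's inequality, under the uniform prior any guess of a given sign is wrong with probability at least $1/4$. Guess the signs from the first rows of the estimated $\Pi_1,\dots,\Pi_\ell$, and let $f\in[0,1]$ be the fraction of errors. Then $\mathbb Ef\ge1/4$.

A matrix of independent random signs with at most $d$ rows and columns has expected norm at most $C\sqrt d$ (Vershynin, 2018, Section 4.4). So the event $\mathcal G=\{\|[b_1,\dots,b_\ell]\|\le C\tau\sqrt d\}$ has prior probability at least $7/8$ for an absolute $C$. It follows that $\mathbb Ef1_{\mathcal G}\ge1/8$. Hence under some model in $\mathcal G$, we have $f\ge1/16$ with probability at least $1/16$.

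For a model in $\mathcal G$, (21) gives $\|I-A(z)\|\le C\tau\sqrt{\ell d}\le C$ on the unit disk. Also $(I-A)^2=0$, so $A^{-1}=2I-A$ is bounded. The spectral density is thus bounded above and below, and (2) holds with absolute constants. Each wrong sign contributes at least $\tau^2$ to the squared coefficient error of the first series. Therefore
$$\mathcal E(\hat\vartheta)\ge c\,\tau^2\ell d_2\,f\ge c\min(1,\ell d/T)$$
with probability at least $1/16$.

Taking $\ell=d_1$ proves (b). For $\ell=1$, the process has the moving-average representation $Z_t=(I+\Pi_1B)a_t$, with $\Pi_1^2=0$ and $\|\Pi_1\|\le1$. This representation lies in $\mathcal R(2)$ for all $p\ge0$ and $q\ge1$, which proves (a). ∎
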